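\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\spk}[1]{\|#1\|_{\mathrm{sp},k}}
\newcommand{\topk}[1]{\|#1\|_{\mathrm{top},k}}

\begin{document}
\title{Dominance in Minimum Trace Factor Analysis\\ with Several Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constrained Minimum Trace Factor Analysis (CMTFA) recovers a latent star exactly when no loading is dominant, that is, larger in magnitude than all the others together. We ask what dominance should mean for $k$ latent variables. We prove that recovery holds whenever each row of the loading matrix is a combination of the other rows in which the $k$ largest squared coefficients sum to at most $1$. For $k=1$ this is the exact condition for the star. It strictly improves the coherence condition of Saunderson, Chandrasekaran, Parrilo and Willsky, which counts all the squared coefficients. With $n\geq 2k$ observables it is the best such improvement that any norm can give. For $k$ fixed and rows drawn uniformly from the unit ball, we also find the probability of failure up to a factor $1+o(1)$. A failed star always gives a solution of rank $n-1$, but for $k\geq2$ this rank occurs in only a vanishing fraction of the failures.
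\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}
Factor analysis explains the covariance matrix $\Sigma_x$ of $n$ observables by $k$ latent variables and independent noise. It writes $\Sigma_x=AA'+D_0$, with an $n\times k$ loading matrix $A$ and a diagonal matrix $D_0$. The standard convex method for finding the two terms is Minimum Trace Factor Analysis (MTFA) \cite{ledermann}. Its constrained version CMTFA \cite{bentler} also keeps the noise variances non-negative. Whether these programs return $AA'$ depends only on the column space $U$ of $A$.

Earlier work on this question falls into three groups. The first treats a single latent variable, where recovery holds if and only if $|\alpha_i|\leq\sum_{j\neq i}|\alpha_j|$ for all the loadings $\alpha_i$ \cite{ledermann,delorme}. Hasan, Wei and Moharrer \cite{hwm} call a vector that violates this condition \emph{dominant}. They show that a dominant vector leads to a CMTFA solution of rank $n-1$, and they study the probability of dominance for uniformly distributed loadings. The second group gives conditions that are necessary, or sufficient, for general subspaces \cite{grone,scpw}. The third studies the equivalent problem of fitting an ellipsoid to random points (see \cite{koehler}), whose threshold lies where $n-k$ is of order $\sqrt n$.

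Our question comes from the first group. What is the right notion of dominance for $k$ latent variables, and how often does dominance defeat CMTFA?

The closest earlier work is \cite{scpw}. Write $u_{-i}$ for the vector $u$ with its $i$th entry removed. Theorems 3.4 and 4.2 of \cite{scpw}, the former going back to \cite{grone}, can be stated as
\begin{equation}\label{known}
|u_i|<\|u_{-i}\|_2\ \ \text{for all } i,\ 0\neq u\in U
\quad\Longrightarrow\quad \text{recovery}\quad\Longrightarrow\quad
|u_i|\leq\|u_{-i}\|_1\ \ \text{for all } i,\ u\in U .
\end{equation}
The condition on the left says that $U$ has coherence below $1/2$. It is still the general recovery guarantee quoted in recent work \cite{li}, and we know of no improvement on it. The two norms in \eqref{known} can differ by a factor $\sqrt{n-1}$, and neither takes account of $k$. We show that the norm which belongs on the left is the $k$-support norm, introduced in \cite{afs} for sparse prediction. The gap in \eqref{known} then shrinks to $\sqrt k$, however many observables there are.

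Our contributions are the following.
\begin{itemize}
\item We prove that non-dominance in the $k$-support norm guarantees recovery (Theorem \ref{main}). This contains both the sufficient condition for the star and the coherence theorem.
\item We characterize failure by dominant \emph{sets} of at most $k$ observables (Theorem \ref{sets}). We deduce that for $n\geq2k$ the $k$-support norm is the largest norm above $\|\cdot\|_2$ that guarantees recovery (Theorem \ref{optimal}). The factor $\sqrt k$ is also exact.
\item For random loadings we find the exact asymptotic probability of failure. We show that for $k\geq2$ a failure almost never has rank $n-1$ (Theorem \ref{random}).
\end{itemize}

Section II fixes the notation and Section III states the problem. Sections IV and V treat the non-dominant and the dominant case. Section VI compares the conditions on an exactly solvable family, Section VII treats random loadings, and Section VIII concludes.

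\section{Definitions and Notations}
A prime denotes transposition, $e_i$ is the $i$th coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $r_+=\max(r,0)$. A \emph{contraction} is a matrix of operator norm at most $1$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries.

Let $\topk{z}$ be the Euclidean norm of the $k$ entries of $z$ that are largest in magnitude. Its dual is the \emph{$k$-support norm} \cite{afs},
\[
\spk{b}=\max\{\langle z,b\rangle:\ \topk{z}\leq1\}.
\]
The unit ball of this norm is the convex hull of the $k$-sparse Euclidean unit vectors. Since $\topk{z}\leq\min(\|z\|,\sqrt k\|z\|_\infty)$, we have
\begin{equation}\label{compare}
\spk{b}\geq\max\big(\|b\|,\ \|b\|_1/\sqrt k\big).
\end{equation}
Moreover $\spk{b}=\|b\|$ if $b$ is $k$-sparse, and $\|b\|_{\mathrm{sp},1}=\|b\|_1$.

We call $u\in\R^n$ \emph{$k$-dominant} if $|u_i|>\spk{u_{-i}}$ for some $i$. Thus $1$-dominance is the dominance of \cite{hwm}. The \emph{dominance ratios} of a subspace $U\subset\R^n$ are
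\[
\rho_i=\sup_{0\neq u\in U}\frac{|u_i|}{\|u_{-i}\|_1}\in[0,\infty],\qquad 1\leq i\leq n .
\]
A nonempty set $S\subset\{1,\dots,n\}$ is a \emph{dominant set} for $U$ if there are vectors $u^i\in U$, $i\in S$, with $u^i_i>0$ and $u^i_l=0$ for $l\in S\setminus\{i\}$, such that
\begin{equation}\label{domset}
\sum_{i\in S}u^i_i>\sum_{j\notin S}\Big\|\sum_{i\in S}u^i_j\,x_i\Big\|
\end{equation}
for all unit vectors $x_i$ in any Euclidean space. The $u^i$ are linearly independent, so $|S|\leq\dim U$. For $S=\{i\}$, \eqref{domset} says that $u^i$ is $1$-dominant at $i$.

\section{Formulation of the Problem}
Let $X=AY+Z$, where $Y\sim\mathcal N(0,I_k)$ and $Z\sim\mathcal N(0,D_0)$ are independent and $D_0$ is diagonal and positive definite. The matrix $A$ has rank $k<n$, rows $a_1,\dots,a_n\in\R^k$ and column space $U$. Then $\Sigma_x=AA'+D_0$, and the star is the case $k=1$.

MTFA minimizes the trace of $L=\Sigma_x-D$ over diagonal $D$ with $L\succeq0$. CMTFA also requires $D\succeq0$. We write
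\[
L=AA'+\Delta,\qquad \Delta=D_0-D=\mathrm{diag}(\Delta_1,\dots,\Delta_n).
\]
A program \emph{recovers} the model if $L=AA'$ is its solution, and \emph{fails} otherwise. We use the following known result.

\begin{thm}[\cite{drs}; \cite{scpw}, Sections 2.3 and 3]\label{kkt}
MTFA has exactly one solution. A feasible $L$ is that solution if and only if $LT=0$ for some matrix $T$ whose rows $t_1,\dots,t_n$ are unit vectors.
\end{thm}

The constraint $D\succeq0$ is inactive near $\Delta=0$. By convexity, CMTFA therefore recovers the model if and only if MTFA does. By Theorem \ref{kkt} this happens if and only if there are unit vectors $t_i$ with
\begin{equation}\label{polygon}
\sum_{i=1}^n u_it_i=0\qquad\text{for all }u\in U .
\end{equation}
For a star, \eqref{polygon} asks us to close one polygon with given side lengths. In general we have to close a whole linear space of polygons with the same side directions. We want to know how much slack in each polygon makes this possible.

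\section{CMTFA Non-dominant Case}
Two lemmas prepare the main theorem. The first extracts at most $k$ special vectors of $U$ from a failure.

Suppose that recovery fails, and let $AA'+\Delta$ be the MTFA solution. Put
\[
S=\{i:\Delta_i<0\},\qquad p_i=-\Delta_i\ \ (i\in S),\qquad q_j=\Delta_j\ \ (j\notin S),\qquad p=\sum_{i\in S}p_i,\qquad q=\sum_{j\notin S}q_j .
\]
Since $\Tr\,\Delta<0$, we have $p>q\geq0$. This notation is kept throughout the paper.

\begin{lem}\label{cert}
If recovery fails, there is a contraction $C=(c_{ji})_{j\notin S,\,i\in S}$ such that
\begin{equation}\label{ui}
u^i=\sqrt{p_i}\,e_i+\sum_{j\notin S}\sqrt{q_j}\,c_{ji}\,e_j
\end{equation}
lies in $U$ for every $i\in S$. In particular $|S|\leq k$ and $\|u^i_{-i}\|_1\leq\sqrt q$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{cert}}]
We use the factorization argument of Douglas \cite{douglas}. Let $P$ have the columns $\sqrt{p_i}e_i$, let $Q$ have the columns $\sqrt{q_j}e_j$, and put $G=[A,\,-Q]$. Feasibility says that $PP'\preceq GG'$. So $G'x\mapsto P'x$ is a well defined linear map of norm at most $1$ on the range of $G'$. Extend it by zero on the orthogonal complement and transpose. This gives a contraction $\binom{W}{C}$ with $P=AW-QC$.

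The vectors \eqref{ui} are the columns of $P+QC=AW$, so they lie in $U$. They are linearly independent, so $|S|\leq k$. The columns of $C$ have norm at most $1$, so the last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma bounds the $k$-support norms of all these vectors together. Weights like the $\theta_j$ below appear in the variational formula for this norm \cite{mps}. The point here is that one choice of weights serves all the columns of $C$.

\begin{lem}\label{water}
Let $q_j\geq0$, and let $(c_{ji})$ be a contraction with at most $k$ columns. The vectors $b^i=(\sqrt{q_j}\,c_{ji})_j$ satisfy
\[
\sum_i\spk{b^i}^2\leq\sum_jq_j .
\]
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{water}}]
Every row and every column of $(c_{ji})$ has norm at most $1$. If at most $k$ of the $q_j$ are positive, each $b^i$ is $k$-sparse. The left side then equals $\sum_jq_j\sum_ic_{ji}^2\leq\sum_jq_j$.

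Otherwise let $j$ range over the indices with $q_j>0$. By continuity there is $\tau>0$ such that the numbers $\theta_j=\min(1,q_j/\tau)$ sum to $k$. They satisfy
\[
q_j/\theta_j=\tau+(q_j-\tau)_+,\qquad q_j=\tau\theta_j+(q_j-\tau)_+ .
\]
Since $0<\theta_j\leq1$ and $\sum_j\theta_j=k$, we have $\sum_j\theta_jz_j^2\leq\topk{z}^2$ for every $z$. So if $\topk{z}\leq1$, the Cauchy--Schwarz inequality gives $\langle z,b^i\rangle^2\leq\sum_j(q_j/\theta_j)c_{ji}^2$. Maximizing over $z$ and then summing over $i$, we obtain
\begin{align*}
\sum_i\spk{b^i}^2&\leq\tau\sum_i\sum_jc_{ji}^2+\sum_j(q_j-\tau)_+\sum_ic_{ji}^2\\
&\leq\tau k+\sum_j(q_j-\tau)_+=\sum_jq_j .\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{main}
The following two conditions are equivalent, and they imply that CMTFA recovers the model.
\begin{enumerate}
\item[(i)] $U$ contains no $k$-dominant vector.
\item[(ii)] For each $i$ there is a vector $z$ with $a_i=\sum_{j\neq i}z_ja_j$ and $\topk{z}\leq1$.
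\end{enumerate}
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Condition (i) says that for each $i$ the map $u_{-i}\mapsto u_i$, $u\in U$, is a well defined linear functional of norm at most $1$ for the $k$-support norm. By the Hahn--Banach theorem this holds if and only if $u_i=\langle z,u_{-i}\rangle$ on $U$ for some $z$ with $\topk{z}\leq1$. That is (ii).

Suppose that recovery fails. By Lemmas \ref{cert} and \ref{water},
\[
\sum_{i\in S}\spk{u^i_{-i}}^2\leq q<p=\sum_{i\in S}(u^i_i)^2 .
\]
So one of the vectors $u^i\in U$ is $k$-dominant.
\end{proof}

By \eqref{compare}, Theorem \ref{main} contains the coherence theorem, together with the boundary case of coherence exactly $1/2$. It also gives recovery whenever $\sqrt k\,|u_i|\leq\|u_{-i}\|_1$ for all $u\in U$ and all $i$. In this last condition the slack can be shared unequally among the observables.

\begin{cor}\label{ratios}
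If the $k$ largest of $\rho_1^2,\dots,\rho_n^2$ sum to at most $1$, then CMTFA recovers the model.
\end{cor}
\begin{proof}[\textbf{Proof of Corollary \ref{ratios}}]
If recovery failed, Lemma \ref{cert} would give $p_i\leq\rho_i^2q$ for $i\in S$, and $|S|\leq k$. Summing over $S$ gives $p\leq q$, a contradiction.
\end{proof}

Theorem \ref{main} has a geometric interpretation. Let $v_1,\dots,v_n$ span $\R^{n-k}$, and let $U=\{u:\sum_iu_iv_i=0\}$. By \cite[Proposition 3.1]{scpw}, recovery means that a centered, possibly degenerate, ellipsoid passes through all the $v_i$. Any set $J$ of $k$ of the points generates an ellipsoid $\{\sum_{j\in J}b_jv_j:\|b\|\leq1\}$. Let $K_i$ be the convex hull of these ellipsoids over all $J$ not containing $i$. Then one ellipsoid passes through all $n$ points unless $v_i\in\lambda K_i$ for some $i$ and some $0\leq\lambda<1$.

\section{Dominant Case}
We first turn Theorem \ref{kkt} into an exact dominance criterion, which we use to certify failures.

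\begin{thm}\label{sets}
CMTFA fails if and only if $U$ has a dominant set.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{sets}}]
Suppose that $S$ is dominant and that \eqref{polygon} holds. Apply \eqref{polygon} to $u^i$, take the inner product with $t_i$, and sum over $i\in S$. This gives
\[
\sum_{i\in S}u^i_i=-\sum_{j\notin S}\Big\langle t_j,\sum_{i\in S}u^i_jt_i\Big\rangle\leq\sum_{j\notin S}\Big\|\sum_{i\in S}u^i_jt_i\Big\|,
\]
which contradicts \eqref{domset}.

Conversely, suppose that recovery fails, and take the vectors $\sqrt{p_i}\,u^i$ with $u^i$ as in \eqref{ui}. The left side of \eqref{domset} is $p$. Since $C$ is a contraction, the right side is
\[
\sum_{j\notin S}\sqrt{q_j}\,\Big\|\sum_{i\in S}c_{ji}\sqrt{p_i}\,x_i\Big\|
\leq\sqrt q\,\Big(\sum_{j\notin S}\Big\|\sum_{i\in S}c_{ji}\sqrt{p_i}\,x_i\Big\|^2\Big)^{1/2}\leq\sqrt{qp}<p .\qedhere
\]
\end{proof}

Enlarging the norm on the left of \eqref{known} lets more subspaces pass the test. The next theorem determines every enlargement that remains valid. The norms need not be symmetric, and they may differ from one observable to another.

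\begin{thm}\label{optimal}
Let $n\geq2k$, and let $N_1,\dots,N_n$ be norms on $\R^{n-1}$ with $N_i\geq\|\cdot\|$. The condition
\begin{equation}\label{test}
|u_i|\leq N_i(u_{-i})\qquad\text{for all }u\in U\text{ and all }i
\end{equation}
guarantees recovery for all $k$-dimensional subspaces $U\subset\R^n$ if and only if $N_i\leq\spk{\cdot}$ for every $i$.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{optimal}}]
Sufficiency is Theorem \ref{main}. For necessity, suppose that one of the norms, say $N_1$, exceeds the $k$-support norm somewhere. Identify its domain with $\{v\in\R^n:v_1=0\}$. The $k$-support ball is the convex hull of the $k$-sparse unit vectors, so one such vector $b$ has $N_1(b)>1$.

Choose disjoint sets $S$ and $J$ of size $k$ such that $1\in S$ and $J$ contains the support of $b$. Extend $b^1=b$ to an orthonormal basis $(b^i)_{i\in S}$ of the vectors supported on $J$. Put $u^i=e_i+b^i$ for $i\in S\setminus\{1\}$, let $U_0$ be the span of these vectors, and set
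\[
\lambda=\min_{v\in U_0}N_1(b+v).
\]
The minimum is attained. At $v=0$ the value exceeds $1$ by the choice of $b$. At $v\neq0$ it is at least $\|b+v\|>1$, because $b\perp U_0$. Hence $\lambda>1$. Let $u^1=\lambda e_1+b$, and let $U$ be the $k$-dimensional span of $u^1$ and $U_0$.

We check \eqref{test}. A vector of $U$ with nonzero first entry is a multiple of some $u^1+v$ with $v\in U_0$. So the case $i=1$ is the definition of $\lambda$. Next, the $u^i$ are orthogonal and $\|u^i\|^2\geq2$. The orthogonal projection $\Pi$ onto $U$ therefore satisfies
\[
\Pi_{ll}=\sum_{i\in S}\frac{(u^i_l)^2}{\|u^i\|^2}\leq\frac12\sum_{i\in S}(u^i_l)^2\leq\frac12\qquad(l\neq1).
\]
For $u\in U$ and $l\neq1$ this gives $u_l^2\leq\|u\|^2/2$, that is, $|u_l|\leq\|u_{-l}\|\leq N_l(u_{-l})$.

Nevertheless $S$ is a dominant set. For unit vectors $x_i$, orthonormality of the $b^i$ gives
\[
\sum_{j\in J}\Big\|\sum_{i\in S}b^i_jx_i\Big\|\leq\sqrt k\,\Big(\sum_{i\in S}\|x_i\|^2\Big)^{1/2}=k<k-1+\lambda=\sum_{i\in S}u^i_i .
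\]
By Theorem \ref{sets}, recovery fails.
\end{proof}

We will also need to know that a failure has high rank. The next statement is essentially a consequence of the identification theorem of Tumura and Sato \cite{tumura} (see also \cite{fhl}), and we give a direct proof. Its case $k=1$ is the dichotomy of \cite{hwm}.

\begin{prop}\label{gap}
If every $k$ rows of $A$ are linearly independent and CMTFA fails, then its solution has rank between $n-k$ and $n-1$.
\end{prop}
\begin{proof}[\textbf{Proof of Proposition \ref{gap}}]
Let $L=AA'+\Delta$ solve CMTFA, and choose $i$ with $\Delta_i\neq0$. If $e_i$ were in the range of $L$, we could lower $L_{ii}$ and stay feasible. So $Lx=0$ for some $x$ with $x_i\neq0$, and the rank is at most $n-1$. The vector $\Delta x=-AA'x$ is a nonzero element of $U$, so it has at most $k-1$ zero entries. Hence at most $k-1$ of the $\Delta_j$ vanish.

Now suppose that $Lw=0$ and $A'w=0$. Then $\Delta w=0$, so $w$ is $(k-1)$-sparse, and $A'w=0$ forces $w=0$. Thus $A'$ is injective on the null space of $L$, which therefore has dimension at most $k$.
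\end{proof}

\section{Numerical Results}
We compare the conditions on a family whose threshold can be computed exactly. Let $m=r2^k$ with $r\geq2$. The matrix $A$ has $k$ heavy rows $\beta_ie_i$, where $\beta_i>0$. It also has $m$ light rows $\varepsilon/m$, in which each $\varepsilon\in\{\pm1\}^k$ is used $r$ times.

A light row agrees up to sign with $2r-1$ other rows. So its dominance ratio is at most $1/(2r-1)$, and it violates neither the coherence condition nor condition (ii) of Theorem \ref{main}. For a heavy row $i$ and $u=Ay$, averaging over $\varepsilon$ gives $\|u_{-i}\|_1\geq\E|\langle\varepsilon,y\rangle|\geq|y_i|$, with equality at $y=e_i$. Hence $\rho_i=\beta_i$.

Take the heavy rows as $S$, and $u^i=\beta_iAe_i$. The left side of \eqref{domset} is $\sum_i\beta_i^2$. The right side is $\E\|\sum_i\beta_i\varepsilon_ix_i\|\leq(\sum_i\beta_i^2)^{1/2}$. So CMTFA fails if $\sum_i\beta_i^2>1$. Once $1/(2r-1)\leq\min_i\beta_i$, Corollary \ref{ratios} gives the converse. The corollary is therefore sharp for every positive choice of the $k$ largest ratios.

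Now let all $\beta_i$ equal $\beta$. For every $r$, Theorem \ref{main} and \eqref{compare} give recovery when $\beta\leq1/\sqrt k$, and we have just seen that it fails otherwise. This shows that the factor $\sqrt k$ cannot be lowered. The columns of $A$ are orthogonal, so the coherence condition reads $\beta^2/(\beta^2+1/m)<1/2$, that is, $\beta<1/\sqrt m$. Table \ref{tab} evaluates these thresholds.

\begin{table}[h]
\centering
\caption{Thresholds for $\beta$ with $m=1024$ light rows}\label{tab}
\begin{tabular}{ccccc}
\toprule
$k$ & Coherence \cite{scpw} & Theorem \ref{main} & True threshold & No $1$-dominant vector\\
\midrule
1 & 0.031 & 1 & 1 & 1\\
2 & 0.031 & 0.707 & 0.707 & 1\\
4 & 0.031 & 0.500 & 0.500 & 1\\
8 & 0.031 & 0.354 & 0.354 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Random Loadings}
Let the rows $a_i$ be independent and uniform in the unit ball of $\R^k$. For $k=1$ this is the random cluster of \cite[Section VII]{hwm}. In that case the $n$ events $\{\rho_i>1\}$ are disjoint and each has probability $1/n!$, so CMTFA fails with probability $1/(n-1)!$. (The value $1/n!$ stated in \cite{hwm} comes from averaging these $n$ probabilities instead of adding them.)

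From now on $k\geq2$ is fixed and $n\to\infty$. Implied constants depend only on $k$, and $\sim$ means that the ratio tends to $1$. Almost surely every $k$ rows are linearly independent. Define
\begin{equation}\label{Fn}
\sigma=\frac{k\,\Gamma(k/2)}{\sqrt\pi\,\Gamma(\frac{k+1}2)},\qquad
F_n=\frac{k}{(k+1)^{(k-1)/2}}\cdot\frac{\sigma^{n-1}}{(n-k)!}.
\end{equation}
We will show that the probability of failure is asymptotic to $F_n$. At $k=1$ the formula gives $1/(n-1)!$, and at $k=2$ it gives $\frac2{\sqrt3}(4/\pi)^{n-1}/(n-2)!$.

For a fixed unit vector $y$, the variable $|\langle a_1,y\rangle|$ has density $\sigma(1-r^2)^{(k-1)/2}$ on $[0,1]$. The beta integral then gives
\begin{equation}\label{moment}
\E|\langle a_1,y\rangle|^N=\frac\sigma2\,B\Big(\frac{N+1}2,\frac{k+1}2\Big)\sim\frac\sigma2\,\Gamma\Big(\frac{k+1}2\Big)\Big(\frac2N\Big)^{(k+1)/2}\qquad(N\to\infty).
\end{equation}
The first of two lemmas finds the probability that a given observable dominates somewhere in $U$.

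\begin{lem}\label{single}
For each fixed $\lambda\geq1$, we have $\Pr(\rho_1>\lambda)\sim\lambda^{-(n-k)}F_n/n$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{single}}]
The polytope $\mathcal Z=\sum_{j\geq2}[-a_j,a_j]$ has support function $\sum_{j\geq2}|\langle a_j,y\rangle|$. So $\rho_1$ is the least $\rho$ with $a_1\in\rho\mathcal Z$. The facets of $\mathcal Z$ come in opposite pairs, one pair for each set $J\subset\{2,\dots,n\}$ of size $k-1$. Almost surely the line through $a_1$ meets exactly one pair.

Fix $J$, and let $y$ be a unit normal to the rows in $J$. Write $a_j=x_jy+z_j$ with $z_j\perp y$. Let $I$ consist of the $m=n-k$ indices outside $J\cup\{1\}$, and put
\[
R=\sum_{j\in I}|x_j|,\qquad w=\sum_{j\in I}\sgn(x_j)z_j,\qquad \mathcal P=\sum_{l\in J}[-a_l,a_l].
\]
The facet with outer normal $y$ is $Ry+w+\mathcal P$. The line through $a_1$ meets its hyperplane at $(R/x_1)a_1$. If that point lies in the facet, then $\rho_1=|x_1|/R$. Since $\mathcal P=-\mathcal P$, it follows that
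\begin{equation}\label{facet}
\Pr(\rho_1>\lambda)=\binom{n-1}{k-1}\Pr\Big(R<\frac{|x_1|}\lambda,\ \ w\in\frac R{x_1}z_1+\mathcal P\Big).
\end{equation}

\emph{The density of $w$.} Condition on $a_1$, on the rows in $J$, and on $(x_j)_{j\in I}$, with $R<|x_1|$. Then $\sum_{j\in I}x_j^2\leq1$, and at most one of these $|x_j|$ exceeds $1/2$. The summands of $w$ are independent and uniform in balls of radii $(1-x_j^2)^{1/2}$ in $y^\perp$.

Let $\varphi$ be the characteristic function of the uniform law on the unit ball of $\R^{k-1}$. Near the origin $\varphi(\eta)=1-\|\eta\|^2/(2(k+1))+O(\|\eta\|^4)$. Also $|\varphi|<1$ away from the origin, and $\varphi(\eta)=O(1/\|\eta\|)$ at infinity. Hence $|\varphi(\eta)|\leq(1+c_1\|\eta\|^2)^{-1/2}$ for some $c_1>0$.

For each $\eta$, the characteristic function of $w/\sqrt m$ therefore tends to $\exp(-\|\eta\|^2/(2(k+1)))$, uniformly in the conditioning. For large $m$ its modulus is at most
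\[
\Big(1+\frac{3c_1\|\eta\|^2}{4m}\Big)^{-(m-1)/2}\leq(1+c_2\|\eta\|^2)^{-k}
\]
with some $c_2>0$, and this bound is integrable. By Fourier inversion the density of $w$ is $(1+o(1))(\frac{k+1}{2\pi n})^{(k-1)/2}$ on the ball of radius $k$, again uniformly. The target set in \eqref{facet} lies in that ball.

By rotation invariance, $x_1$ and $(x_j)_{j\in I}$ are independent of each other and of the rows in $J$. Thus
\begin{equation}\label{product}
\Pr(\rho_1>\lambda)\sim\frac{n^{k-1}}{(k-1)!}\Big(\frac{k+1}{2\pi n}\Big)^{(k-1)/2}\,\E[\mathrm{vol}\,\mathcal P]\ \Pr(R<|x_1|/\lambda).
\end{equation}

\emph{The mean volume.} Let $\gamma_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ be the mean length of a standard Gaussian vector in $\R^d$. By Gram--Schmidt, $k-1$ such vectors in $\R^k$ span a parallelepiped of mean volume $\gamma_2\cdots\gamma_k=2^{(k-1)/2}\Gamma(\frac{k+1}2)$. Our rows also have uniform directions independent of their lengths, but their mean length is $k/(k+1)$ instead of $\gamma_k=\sqrt2\,k/(\sqrt\pi\sigma)$. The edges of $\mathcal P$ are the vectors $2a_l$, so
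\begin{equation}\label{volume}
\E[\mathrm{vol}\,\mathcal P]=\Gamma\Big(\frac{k+1}2\Big)\Big(\frac{2\sqrt\pi\,\sigma}{k+1}\Big)^{k-1}.
\end{equation}

\emph{The last factor.} For $0<r\leq1$, the simplex $\{r_j\geq0,\ \sum_{j\in I}r_j<r\}$ has volume $r^m/m!$. The mean of $\sum_jr_j^2$ over it is at most $2/m$. On it the joint density of the $|x_j|$ lies between $\sigma^m(1-k\sum_jr_j^2)$ and $\sigma^m$. Hence $\Pr(R<r)=(1+O(1/m))(\sigma r)^m/m!$, and
\[
\Pr(R<|x_1|/\lambda)\sim\frac{(\sigma/\lambda)^m}{m!}\,\E|x_1|^m .
\]
Substituting this, \eqref{moment} and \eqref{volume} in \eqref{product} gives
\[
\Pr(\rho_1>\lambda)\sim\frac{\lambda^{-m}}n\cdot\frac{2^{k-1}\Gamma(\frac{k+1}2)^2}{(k-1)!}\cdot\frac{\sigma^n}{(k+1)^{(k-1)/2}\,m!}.
\]
By the duplication formula for $\Gamma$, the middle factor equals $k/\sigma$.
\end{proof}

The second lemma shows that two observables very rarely contribute to a failure together. Let $\mathcal E$ be the event that there are $i\neq l$ and $u,v\in U$ with
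\[
u_i=v_l=1,\qquad u_l=v_i=0,\qquad\|u_{-i}\|_1\leq\sqrt k,\qquad\|v_{-l}\|_1\leq n^{3/4}.
\]

\begin{lem}\label{double}
$\Pr(\mathcal E)\leq e^{O(n)}n^{-n/4}/n!$. In particular $n\Pr(\mathcal E)=o(F_n)$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{double}}]
On $\mathcal E$ write $u=Ay$ and $v=A\tilde y$. A unit vector $w=\alpha y+\beta\tilde y$ has $\alpha=\langle a_i,w\rangle$ and $\beta=\langle a_l,w\rangle$, so $|\alpha|,|\beta|\leq1$. Gram--Schmidt applied to $y,\tilde y$ therefore gives orthonormal $w_1,w_2$ with
\begin{equation}\label{small}
\|Aw_1\|_1=O(1),\qquad\|Aw_2\|_1=O(n^{3/4}).
\end{equation}
Moving $w$ by at most $1/n$ changes $\|Aw\|_1$ by at most $1$. So \eqref{small} also holds for some member of a fixed $(1/n)$-net of orthonormal pairs, which has $n^{O(1)}$ elements.

For a fixed pair, $(\langle a_j,w_1\rangle,\langle a_j,w_2\rangle)$ has a bounded density. So $(Aw_1,Aw_2)$ has density at most $e^{O(n)}$. An $\ell_1$ ball of radius $K$ in $\R^n$ has volume $(2K)^n/n!$. A union bound gives $\Pr(\mathcal E)\leq e^{O(n)}n^{3n/4}/(n!)^2$, and $n!\geq(n/e)^n$ finishes the proof.
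\end{proof}

\begin{thm}\label{random}
Fix $k\geq2$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] CMTFA fails with probability $(1+o(1))F_n$. Given failure, $U$ contains a $1$-dominant vector with probability tending to $1$.
\item[(b)] Suppose that the noise variances are bounded below by a positive constant. Given failure, the CMTFA solution has rank between $n-k$ and $n-2$ with probability tending to $1$.
\end{enumerate}
\end{thm}

So a typical failure has the same cause as for the star, but a different outcome. With two latent variables its rank is exactly $n-2$.

\begin{proof}[\textbf{Proof of Theorem \ref{random}}]
\emph{Lower bound in (a).} If some $\rho_i>1$, then CMTFA fails by Theorem \ref{sets}. We claim that two such indices $i\neq l$ force $\mathcal E$. List the coordinates $i,l$ first. Then $U$ contains vectors $u=(1,\alpha,b)$ and $v=(\beta,1,\tilde b)$ with $|\alpha|+\|b\|_1<1$ and $|\beta|+\|\tilde b\|_1<1$. Now $u-\alpha v=(1-\alpha\beta,0,b-\alpha\tilde b)$, and
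\[
\|b-\alpha\tilde b\|_1<1-|\alpha|+|\alpha|(1-|\beta|)\leq1-\alpha\beta .
\]
The same holds for $v-\beta u$. Dividing both vectors by $1-\alpha\beta$ proves the claim. By Lemmas \ref{single} and \ref{double},
\[
\Pr\big(\max_i\rho_i>1\big)\geq n\Pr(\rho_1>1)-n\Pr(\mathcal E)=(1+o(1))F_n .
\]

\emph{Upper bound in (a).} Suppose that recovery fails and that $\mathcal E$ does not occur. Choose $i\in S$ with the largest $p_i$, so that $p_i\geq p/k>q/k$. By Lemma \ref{cert}, the vector $u^l/\sqrt{p_l}$ has entry $1$ at $l$ and vanishes on the rest of $S$, and its other entries have $\ell_1$ norm at most $\sqrt{q/p_l}$. For $l=i$ this bound is at most $\sqrt k$. Since $\mathcal E$ does not occur,
\begin{equation}\label{minor}
p_l<qn^{-3/2}\qquad(l\in S\setminus\{i\}).
\end{equation}
Together with $p_i\leq\rho_i^2q$, this gives
\begin{equation}\label{near}
q<p\leq(\rho_i^2+kn^{-3/2})\,q .
\end{equation}
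Hence $\rho_i>\kappa$, where $\kappa=(1-kn^{-3/2})^{1/2}$.

Multiplying $a_2,\dots,a_n$ by $\kappa$ keeps them in the unit ball and maps the event $\{\rho_1>\kappa\}$ into $\{\rho_1>1\}$. The Jacobian of this map is $\kappa^{k(n-1)}=1-o(1)$. So the probability of failure is at most
\[
\Pr(\mathcal E)+n\,\kappa^{-k(n-1)}\Pr(\rho_1>1)=(1+o(1))F_n .
\]
The two bounds prove both statements in (a).

\emph{Reduction of (b) to MTFA.} Let $L=AA'+\Delta$ be the MTFA solution, take $T$ from Theorem \ref{kkt}, and put $H=A'T$. From $LT=0$ we get $\Delta_jt_j=-H'a_j$ and $\Tr(H'H)=-\Tr\,\Delta=p-q$. So $\Delta_j^2\leq p-q$ for all $j$. Also $L\succeq0$ gives $p_l\leq\|a_l\|^2\leq1$, so $q<p\leq k$. For a failure outside $\mathcal E$, \eqref{near} now gives
\[
\max_j\Delta_j^2\leq k\big(\max_l\rho_l^2-1+kn^{-3/2}\big).
\]
By Lemma \ref{single}, $\Pr(\max_l\rho_l>\lambda)=o(F_n)$ for each fixed $\lambda>1$. Given failure, $\max_j|\Delta_j|$ therefore tends to $0$ in probability. Hence, with conditional probability tending to $1$, we have $D_0-\Delta\succeq0$ and $L$ is also the CMTFA solution. In view of Proposition \ref{gap}, it remains to show that the event
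\[
\mathcal B=\{\text{recovery fails},\ \mathcal E\text{ does not occur},\ \mathrm{rank}\,L=n-1\}
\]
has probability $o(F_n)$.

\emph{Rank $n-1$ is rare.} On $\mathcal B$ the matrix $T$ has rank $1$ and unit rows. So $Ls=0$ for some $s\in\{\pm1\}^n$. The problem and the law of $A$ are invariant under permutations and sign changes of the rows. At the cost of a factor $n2^n$ in probability, we may assume that $s=(1,\dots,1)$ and that $i=1$ in \eqref{minor}.

Put $h=\sum_ja_j$. Then $\Delta_j=-\langle a_j,h\rangle$, so $h\neq0$. Let $x_j=\langle a_j,h\rangle/\|h\|$. These numbers sum to $\|h\|$, and they are positive exactly on $S$. By \eqref{minor}, each $l\in S\setminus\{1\}$ has $x_l\leq n^{-3/2}\sum_{j\in S}x_j\leq kn^{-3/2}$. Set $\epsilon=2k^2n^{-3/2}$. Then $x$ belongs to the set $\Omega$ of vectors that have $x_1>0$, have at most $k$ positive entries, and satisfy
\[
0<\sum_jx_j\leq x_1+\epsilon-\sum_{j\geq2}|x_j| .
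\]
Thus $\Pr(\mathcal B)\leq n2^n\Pr(x\in\Omega)$.

To evaluate $\Pr(x\in\Omega)$, replace the variable $a_n$ by $h$, use polar coordinates for $h$, and rotate $h$ onto the first axis. Writing $a_j=(\xi_j,\zeta_j)\in\R\times\R^{k-1}$, we obtain
\[
\Pr(x\in\Omega)=\omega\,\E\Big[\mathbf 1_\Omega(\xi)\Big(\sum_j\xi_j\Big)^{k-1}\psi(\xi)\Big].
\]
Here $\omega$ is the area of the unit sphere of $\R^k$, and $\psi(\xi)$ is the density of $\sum_j\zeta_j$ at $0$, given $\xi$. For large $n$, every $\xi\in\Omega\cap[-1,1]^n$ has an entry with $|\xi_j|\leq1/2$. That $\zeta_j$ has a bounded conditional density, so $\psi(\xi)=O(1)$.

The signs of the $\xi_j$ are uniform and independent of their magnitudes, and $\Omega$ allows at most $n^{k-1}$ sign patterns. Each $|\xi_j|$ has density at most $\sigma$. Integrating over $|\xi_2|,\dots,|\xi_n|$ with Dirichlet's formula, and putting $N=n+k-2$, we get
\[
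\Pr(\mathcal B)\leq O(n^k)\ \E\Big(|\xi_1|+\epsilon-\sum_{j\geq2}|\xi_j|\Big)_+^{k-1}
\leq O(n^k)\,\frac{\sigma^{n-1}(k-1)!}{N!}\ \E(|\xi_1|+\epsilon)^N .
\]
By \eqref{moment},
\[
\E(|\xi_1|+\epsilon)^N\leq(\tfrac12+\epsilon)^N+(1+2\epsilon)^N\,\E|\xi_1|^N=O(n^{-(k+1)/2}).
\]
Finally $N!\sim n^{2k-2}(n-k)!$. Hence $\Pr(\mathcal B)=O(n^{-3(k-1)/2}F_n)=o(F_n)$.
\end{proof}

\section{Conclusion}
For $k$ latent variables, dominance should be measured in the $k$-support norm. If the factor space has no vector that is dominant in this sense, CMTFA recovers the model, and for $n\geq2k$ no larger norm gives the same guarantee. The polygon inequality for the star and the coherence bound $1/2$ are two cases of this one statement. For uniformly random loadings, the probability of failure is asymptotic to the explicit quantity \eqref{Fn}, and for $k\geq2$ a typical failure does not have rank $n-1$. For $k\geq3$ we have not determined how its rank is distributed between $n-k$ and $n-2$.

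\end{document}
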